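# Learning the Causal Uncertainty Set of a Linear Latent Model from O(k) Generic Domains under k-Sparse Mechanism Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) for domain generalization calls for an uncertainty set that fixes the invariant causal mechanisms and frees the others. We show that such a set can be computed exactly without knowing the causal graph, the causal variables, or which mechanisms shift. We consider linear structural equations on an arbitrary directed acyclic graph (DAG), with $d$ latent variables observed through an unknown invertible linear map. Any number of non-label nodes may shift, each changing its noise variance and at most $k$ incoming weights. Shifted nodes are unconfounded, while invariant nodes may be confounded with one another. For almost every choice of source parameters, our algorithm recovers the span of the invariant noise terms from the exact covariance matrices of $3k+4$ domains, independently of $d$. For fixed $k$, it uses polynomially many real-number operations. The resulting convex uncertainty set contains every target that preserves the invariant mechanisms, and its robust predictor is minimax optimal for squared loss. No method can guarantee this predictor from $(k+1)/2$ or fewer domains, so the number of domains is optimal up to a constant factor.

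**Keywords:** Domain generalization, distributionally robust optimization, latent causal models, environment complexity

## 1 Introduction

A predictor trained on a few source domains can fail when some of the mechanisms behind the data change. DRO guards against this by minimizing the worst-case risk over a set of possible targets. Its usefulness depends on that set admitting the changes that can occur while retaining the mechanisms that stay fixed.

Kim, Choi, and Chae [10] propose to learn the set from the sources. Their method, CS-DRO, fits a linear DAG in a representation space and constrains a second-moment signature of the fit. They suggest that the DAG can guide robust learning even when the causal graph is not identifiable. Their certificate, however, assumes that the target nearly preserves the fitted signature. It does not show that a few sources reveal which moments a target will preserve.

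There are two obstacles to such a guarantee. The first is the number of domains. In high dimension, many predictors look invariant on a few sources by accident, and invariant risk minimization can need more domains than there are spurious features [1, 15]. The second is computation. Deciding whether a nontrivial invariant predictor exists is NP-hard in the worst case [8].

We show that acyclicity removes both obstacles in linear models with generic source parameters, provided each shifting mechanism is unconfounded and changes its noise variance and a bounded number $k$ of weights. The graph may be dense, every feature may shift, and the noise may be Gaussian. Given exact covariances, $3k+4$ domains suffice, and the running time is polynomial for fixed $k$. To our knowledge, no earlier method combines polynomial time with a dimension-free number of domains for weight shifts in a general Gaussian latent DAG.

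The algorithm repeatedly finds a direction that all source precision matrices map into one small subspace, and marginalizes it out. This direction need not be a sink of the DAG, so removing it can create confounding. The main step of the analysis shows that this confounding stays within subspaces of dimension $k+1$, however many directions have been removed. The algorithm therefore never has to identify the graph.

## 2 Preliminaries

### 2.1 Notation and Data-Generating Process

Let $X\in\mathbb R^d$ be a representation, $Y\in\mathbb R$ a label, and $n=d+1$. Let $\mathcal L$ be the $n$-dimensional space of linear forms in $(X,Y)$. The causal variables $Z_1,\dots,Z_n$ are a basis of $\mathcal L$ common to all domains. One of them is $Y$, and the others are unknown linear forms in $X$. They are indexed in an unknown topological order, and in domain $e$,

$$Z_v=\sum_{u<v}G^e_{uv}Z_u+\epsilon^e_v. \tag{1}$$

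The noises are centered and have finite variance. Through (1), we regard each $\epsilon_v^e$ as an element of $\mathcal L$.

**Assumption 2.1 ($k$-sparse mechanism shifts).** The nodes split into an invariant set $I$, which contains the label, and a shifted set $S$.

1. For $v\in I$, the weights do not depend on $e$. The vector $(\epsilon_v)_{v\in I}$ has a fixed positive definite covariance, which need not be diagonal.
2. For $v\in S$, the noise is uncorrelated with all other noises and has a domain-specific positive variance. The weights $(G^e_{uv})_{u<v}$ range over a fixed affine space of dimension at most $k$.

The learner knows only the bound $k$. For example, a linear version of the process $X_c\to Y\to X_s$ of [10], with uncorrelated spurious noises, has $k=1$.

Write $r=k+1$. For $v\in S$, let $\lambda_v\in\mathcal L$ be $\epsilon_v$ divided by its standard deviation. As the mechanism varies, $\lambda_v$ ranges over an open half-space of a fixed subspace $U_v\subseteq\mathcal L$ with $\dim U_v\le r$. The covariance of a domain is determined by $\theta=(\lambda_v)_{v\in S}$, which lies in the product $\Theta$ of these half-spaces.

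The sources have parameters $\theta_1,\dots,\theta_K$. A statement holds *for generic sources* if it holds outside a Lebesgue null subset of $\Theta^K$. The parameters shared across domains are arbitrary.

Covariance defines an inner product $\langle\cdot,\cdot\rangle_\theta$ on $\mathcal L$, written $\langle\cdot,\cdot\rangle_e$ when $\theta=\theta_e$. The *invariant subspace* is

$$J=\operatorname{span}\{\epsilon_v:v\in I\}.$$

The $\lambda_v$ form an orthonormal basis of $J^\perp$. On $J$ the inner product does not depend on $\theta$, and we write $\|\cdot\|$ for its norm.

### 2.2 Distributionally Robust Optimization

For a set $\mathcal T$ of laws of $(X,Y)$, the robust risk is

$$R^\star(\mathcal T)=\inf_f\ \sup_{Q\in\mathcal T}\ \mathbb E_Q\big[(Y-f(X))^2\big], \tag{2}$$

where $f$ ranges over all measurable predictors.

## 3 Method

### 3.1 Causal Uncertainty Set

**Definition 3.1 (Uncertainty set and robust predictor).** Let

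$$\mathcal Q_J=\{Q:\ \mathbb E_Q[a^2]=\|a\|^2\ \text{ for all }a\in J\}. \tag{3}$$

Let $a^\star$ minimize $\|a\|$ over the forms $a\in J$ whose coefficient of $Y$ is 1. Define the linear predictor $f^\star$ by $a^\star=Y-f^\star(X)$.

The label's noise is feasible in this minimization, so $a^\star$ exists. The set $\mathcal Q_J$ is convex and, like the structural constraint of CS-DRO, depends only on second moments. Once $J$ is known, $\mathcal Q_J$ and $f^\star$ follow from any one source covariance.

Every $a\in J$ has the same variance in all sources. This property imposes only $K-1$ equations on $n$ coefficients, so it does not in general characterize $J$. We will use it only inside subspaces of dimension at most $r$.

### 3.2 Removable Directions

Let $F\subseteq\mathcal L$ be a subspace and $F^*$ its dual. For $h\in F^*$, define $x_\theta(h)\in F$ by

$$\langle x_\theta(h),f\rangle_\theta=h(f)\qquad\text{for all }f\in F. \tag{4}$$

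Write $x_e=x_{\theta_e}$. In coordinates, $x_e(h)=P_eh$, where $P_e$ is the inverse covariance matrix of a basis of $F$ in source $e$. Set

$$W(h)=\operatorname{span}_e\{x_e(h)\},\qquad D(h)=\operatorname{span}_e\{x_e(h)-x_1(h)\}.$$

For a subspace $W$, let $\operatorname{St}(W)$ be the set of $a\in W$ with $\langle a,a\rangle_1=\dots=\langle a,a\rangle_K$.

**Definition 3.2 (Removable direction).** A nonzero $h\in F^*$ is *removable* if $\dim W(h)\le r$ and $h$ vanishes on $\operatorname{St}(W(h))$.

The first condition limits the confounding created by removing $h$. The second protects the invariant subspace.

### 3.3 Elimination Procedure

**Algorithm 1: Invariant subspace by elimination**

**Require:** the bound $k$ and the covariance matrices of $K=3k+4$ sources.

1. Set $F\leftarrow\mathcal L$ and $\widehat J\leftarrow\{0\}$.
2. While $F\ne\{0\}$:
   - **(a)** Compute $H\leftarrow\{h\in F^*:D(h)=\{0\}\}$.
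   - **(b)** If $H\neq\{0\}$, set $\widehat J\leftarrow\widehat J+x_1(H)$.
   - **(c)** Otherwise, find a removable $h$, put $W=W(h)$, and set
   $$H\leftarrow\{g\in F^*:\ W(g)\subseteq W,\ \ g=0\text{ on }\operatorname{St}(W)\}.$$
   - **(d)** Set $F\leftarrow\{f\in F:\ g(f)=0\text{ for all }g\in H\}$.
3. Return $\widehat J$.

The search in step (c) has up to $n$ unknowns. Appendix D reduces it to polynomial systems in at most $4k+5$ unknowns.

## 4 Theoretical Analysis

Assumption 2.1 is in force throughout. All proofs are in the Appendix.

### 4.1 Exact Recovery via Block Decomposition

We first describe the structure that survives marginalization. Let $\pi=\pi_\theta$ be the orthogonal projection of $\mathcal L$ onto $F$.

**Definition 4.1 (Blocks and admissibility).** Join distinct $v,w\in S$ if $\langle\pi\lambda_v,\lambda_w\rangle_\theta$ is not identically zero in $\theta$. The connected components are the *blocks* of $F$. The *block space* of $b$ is

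$$V_b=\operatorname{span}\{\pi_\theta\lambda_v:\ v\in b,\ \theta\in\Theta\}.$$

The subspace $F$ is *admissible* if $\pi_\theta J\subseteq J$ for every $\theta$ and $\dim V_b\le r$ for every block. A functional $h\in F^*$ *touches* $b$ if it is nonzero on $V_b$. Let $V(h)$ be the sum of the spaces of the blocks that $h$ touches.

These notions do not depend on the sources. The space $\mathcal L$ is admissible, with singleton blocks and $V_{\{v\}}=U_v$. The next result shows that a few sources determine $V(h)$ whenever the observed rank is small, even if $h$ is chosen using those sources.

**Proposition 4.2 (No accidental low rank).** *Fix an admissible $F$ and let $K\ge3r+1$. For generic sources:*

1. *Every $h\in F^*$ with $\dim D(h)\le r$ satisfies $D(h)=V(h)$.*
2. *Every sum $W$ of block spaces with $\dim W\le r$ satisfies $\operatorname{St}(W)=W\cap J$.*

For $W$ as in part 2, define the *successors* of $F$ by

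$$F_\circ=\sum_bV_b,\qquad F_W=(F\cap J)+\sum_{b:\,V_b\not\subseteq W}V_b. \tag{5}$$

They will be the outcomes of the two branches of the algorithm.

**Proposition 4.3 (Closure and progress).** *Let $F\neq\{0\}$ be admissible.*

1. *$F_\circ$ is admissible, and its orthogonal complement in $F$ lies in $J$.*
2. *Each $F_W$ is admissible, and $F_W\cap J=F\cap J$.*
3. *If $F_\circ=F$, some $h^\star\in F^*$ vanishes on $F\cap J$ and touches exactly one block.*

We count arithmetic operations, comparisons, and extraction of a real root of a univariate polynomial at unit cost.

**Theorem 4.4 (Exact recovery).** *For every model satisfying Assumption 2.1 and for generic sources, Algorithm 1 returns $\widehat J=J$ from the exact covariances of $3k+4$ domains. It can be implemented with $C(k)\,n^{O(k+1)}$ operations, where $C(k)$ depends only on $k$.*

### 4.2 Certified Generalization

Let $\mathcal G$ be the family of centered Gaussian laws with parameters $\theta\in\Theta$.

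**Theorem 4.5 (Target inclusion and minimax optimality).**

1. *The set $\mathcal Q_J$ contains every target in which the invariant equations hold with unchanged noise second moments, however the shifted variables are generated.*
2. *If $\mathcal G\subseteq\mathcal T\subseteq\mathcal Q_J$, then $R^\star(\mathcal T)=\|a^\star\|^2$. This value is attained by $f^\star$ and by no other linear predictor.*
3. *If no invariant node has $Y$ as a parent and the label's noise is uncorrelated with the other noises, then $f^\star$ is the label's structural equation without its noise term.*

Thus the learned set gives the same robust risk as an oracle that knows the model. The target shifts may be dense, nonlinear, and arbitrarily large. One may also intersect $\mathcal Q_J$ with a Wasserstein ball, as in [10]. The robust risk then stays at most $\|a^\star\|^2$ for every radius.

### 4.3 Optimality of the Number of Domains

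**Theorem 4.6 (Lower bound).** *Let $d\ge k\ge1$ and $1\le K\le(k+1)/2$. No rule based on the $K$ source distributions returns $f^\star$ for generic sources in every Gaussian model satisfying Assumption 2.1.*

*Remark 4.7 (Scope).* Theorem 4.4 concerns exact covariances and real-number computation. We do not prove a finite-sample or numerical stability bound. The exponent of the running time grows with $k$. Mechanisms that change their weights while keeping their noise variance exactly fixed are not covered.

## 5 Related Work

### 5.1 Domain Generalization

Invariant causal prediction [13] searches over subsets of observed variables. Iterative feature matching [4] needs logarithmically many domains, and invariant-feature subspace recovery [20] needs a constant number. The latter two are the closest guarantees for Gaussian latent features. Both use a two-block model in which the invariant features have the same class-conditional law in every domain. Here invariant and shifted mechanisms may be interleaved in any DAG.

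In causal representation learning, Jin and Syrgkanis [9] use non-Gaussian noise and at least $d$ domains. Lee, Jin, and Aragam [11] use $O(\log d)$ domains with interventions that set latent variables to zero. Montagna [12] obtains a constant number of domains when the causal variables are observed. With independent non-Gaussian noise, independent component analysis can locate shifted latent mechanisms from two domains [3]. That approach is unavailable for Gaussian noise. For $k=0$, our problem reduces to joint diagonalization, as used in [16].

Removing sinks through precision matrices is an established idea, and step (b) is a coordinate-free version of the removal of unchanged sinks in [7]. Rank tests on precision differences appear in [18]. Our contributions are the removal of shifted directions that need not be sinks, its closure property, and a rank test that is valid uniformly over directions with $O(k+1)$ domains.

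### 5.2 Distributionally Robust Optimization

Causal transport constructions [5, 6] take a graph or structural equations as given. Gradient-invariance methods [17] learn from the sources under noise interventions, which leave the weights fixed. The minimax property of predictors built from invariant mechanisms is known in other settings [14, 19]. Theorem 4.5 is a version of that argument, and Theorem 4.4 makes its predictor computable when the graph and the variables are unknown.

## 6 Conclusion

In a linear latent model with $k$-sparse mechanism shifts, order $k$ generic domains are necessary and sufficient to determine the minimax predictor. For fixed $k$, exact source covariances yield this predictor and a convex causal uncertainty set in polynomially many real-number operations. In this setting, causal structure can guide DRO without being identified, as suggested in [10]. Finite-sample guarantees and running time polynomial in both $d$ and $k$ remain open.

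## Appendix

We use three standard facts from real algebraic geometry [2].

- **(F1) Dimension.** Projection does not increase the dimension of a semialgebraic set. Its dimension is at most that of its projection plus the largest fiber dimension. Sets of positive codimension are null.
- **(F2) Quantifier elimination.** Every first-order formula over the reals has a computable quantifier-free equivalent.
- **(F3) Sampling.** Given $s$ polynomials of degree at most $\Delta\ge2$ in $m$ variables, one can find a point realizing each realizable sign pattern with $(s\Delta)^{O(m)}$ operations. Each point has coordinates given by rational functions of a real root of a univariate polynomial [2, Chapter 13].

If $(\mu_i)$ is an orthonormal basis of $J$, the inverse covariance matrix of $(X,Y)$ is

$$\sum_i\mu_i\mu_i^\top+\sum_{v\in S}\lambda_v\lambda_v^\top. \tag{6}$$

Hence the inner product, $\pi_\theta$, and $x_\theta$ are rational in $\theta$, with no poles on $\Theta$.

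A form $a\notin J$ has a nonzero coefficient on some shifted noise. Increasing the variance of that noise shows that

$$a\notin J\quad\Longrightarrow\quad\sup_\theta\,\langle a,a\rangle_\theta=\infty. \tag{7}$$

### A. Block Decomposition

Fix an admissible $F$, and put $\Lambda_b=\operatorname{span}\{\lambda_v:v\in b\}$. The self-adjoint map $\pi$ preserves $J$, and therefore $J^\perp$. By the definition of blocks, it preserves each $\Lambda_b$. This gives the orthogonal decomposition

$$F=(F\cap J)\oplus\bigoplus_bC_b,\qquad C_b=F\cap\Lambda_b=\pi\Lambda_b. \tag{8}$$

The space $V_b$ is the span of the $C_b$ as $\theta$ varies. In particular,

$$V_b\subseteq F\cap\sum_{v\in b}U_v. \tag{9}$$

The space $C_b$ and its inner product depend only on $\theta^b=(\lambda_v)_{v\in b}$. Solving (4) on each summand of (8) gives

$$x_\theta(h)=x^J(h)+\sum_bx^b(\theta^b,h),\qquad x^b=\sum_{v\in b}\alpha_v\lambda_v\in C_b, \tag{10}$$

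where $\alpha_v=\langle x_\theta(h),\lambda_v\rangle_\theta=h(\pi\lambda_v)$.

The vector $x^J(h)\in F\cap J$ does not depend on $\theta$ and satisfies $h(x^J(h))=\|x^J(h)\|^2$. It is zero exactly when $h$ vanishes on $F\cap J$. The vector $x^b$ and its coefficients depend only on $\theta^b$ and $h|_{V_b}$, and they vanish if $b$ is untouched. Thus $D(h)\subseteq V(h)$ always holds.

Call $\theta$ *regular for $(b,h)$* if $\alpha_v\neq0$ for all $v\in b$.

**Lemma A.1.** *Suppose $h$ touches $b$. The irregular parameters have positive codimension in $\Theta$. At every regular parameter, the differential of $\theta^b\mapsto x^b(\theta^b,h)$ maps onto $V_b$.*

*Proof.* Let $\partial$ denote the derivative when $\lambda_v$ moves in a direction $u\in U_v$. Differentiating the inverse of (6) gives, for fixed $p,q\in\mathcal L$,

$$\partial\langle p,q\rangle=-\langle p,u\rangle\langle q,\lambda_v\rangle-\langle p,\lambda_v\rangle\langle q,u\rangle.$$

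Differentiating (4), with $x=x_\theta(h)$, then gives

$$\partial x=\pi\big(\alpha_vu+\langle x,u\rangle\lambda_v\big). \tag{11}$$

Take $u=\lambda_v$ and $w\ne v$. Since $\langle\lambda_v,\lambda_w\rangle=0$, these identities yield

$$\partial\alpha_w=2\alpha_v\langle\pi\lambda_v,\lambda_w\rangle.$$

If $\alpha_v\not\equiv0$ and $v,w$ are joined, the right side is a product of nonzero rational functions, so $\alpha_w\not\equiv0$. Because $h$ touches $b$, at least one $\alpha_v$ with $v\in b$ is not identically zero. By connectivity, none of them is identically zero. This proves the first claim.

At a regular parameter, the map $u\mapsto\alpha_vu+\langle x,u\rangle\lambda_v$ on $U_v$ has eigenvalues in $\{\alpha_v,2\alpha_v\}$, so it is invertible. By (11), the image of the differential is $\pi\sum_{v\in b}U_v$. This contains $V_b$ by (9), and $x^b$ takes its values in $V_b$. ∎

### B. Proof of Proposition 4.2

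**Step 1: few sources are irregular for a block.** Fix a block $b$ with $V_b\ne\{0\}$ and a set of $r$ sources. Let $\eta\in V_b^*$ have unit length in a fixed Euclidean norm. By Lemma A.1, the tuples for which all $r$ sources are irregular for $(b,\eta)$ have codimension at least $r$ in $\Theta^K$. The unit sphere of $V_b^*$ has dimension at most $r-1$, so by (F1) the union over $\eta$ is null.

There are finitely many blocks and sets of sources. Hence generic sources have this property: for every $h$ and every block it touches, at most $r-1$ sources are irregular.

**Step 2: part 1.** Suppose a tuple has the property from Step 1, but some $h$ satisfies $\dim D(h)\le r$ and $D(h)\subsetneq V(h)$. Record the following data:

- the set $T$ of touched blocks, which determines $V=V(h)$;
- for each source $e$, the set $T_e\subseteq T$ of blocks for which it is regular;
- a set $E$ of $r+1$ sources, containing source 1, whose differences $x_e(h)-x_1(h)$ span $D(h)$;
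- the defect $\delta=\dim V-\dim D(h)\ge1$.

There are finitely many possible records, so it suffices to show that each arises on a null set. Fix one, and note that $\dim V\le r+\delta$.

Rescale $h$ so that $\eta=h|_V$ is a unit vector, and put

$$y(\theta,\eta)=\sum_{b\in T}x^b(\theta^b,\eta).$$

By (10), $x_e(h)-x_1(h)=y(\theta_e,\eta)-y(\theta_1,\eta)$. The pairs consisting of $\eta$ and a tuple with this record therefore form a semialgebraic set $\mathcal Z$.

Fix $\eta$ and $(\theta_e)_{e\in E}$. This fixes $D=D(h)$. Each remaining source must satisfy

$$y(\theta_e,\eta)-y(\theta_1,\eta)\in D.$$

Different blocks have disjoint parameters. By Lemma A.1, at every solution with the recorded regularity, the differential of $y$ modulo $D$ has rank at least

$$\rho_e=\dim\Big(\big(D+\textstyle\sum_{b\in T_e}V_b\big)/D\Big).$$

These solutions thus have codimension at least $\rho_e$ in $\Theta$.

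Choose $\delta$ vectors from $\bigcup_{b\in T}V_b$ that form a basis of $V/D$, and assign each to a block whose space contains it. Each block belongs to $T_e$ for at least

$$(K-r-1)-(r-1)\ge r+1$$

sources $e\notin E$. Therefore $\sum_{e\notin E}\rho_e\ge(r+1)\delta\ge r+\delta$. By (F1),

$$\dim\mathcal Z\le(\dim V-1)+K\dim\Theta-(r+\delta)<K\dim\Theta.$$

The projection of $\mathcal Z$ to $\Theta^K$ is null.

**Step 3: part 2.** There are finitely many such $W$, and $W\cap J\subseteq\operatorname{St}(W)$ always holds. Fix a unit vector $a\in W\setminus J$. By (7), its variance is a nonconstant rational function of $\theta$. The tuples on which its $K$ variances agree thus have codimension at least $K-1\ge r$. The vectors $a$ form a set of dimension at most $r-1$, so (F1) completes the proof. ∎

### C. Proof of Proposition 4.3

Let $F'\subseteq F$, and let $H\subseteq F^*$ consist of the functionals vanishing on $F'$. The orthogonal complement of $F'$ in $F$ is $N=x_\theta(H)$. The projection onto $F'$ is $\pi'=\pi-\pi_N$, where $\pi_N$ projects onto $N$.

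**Part 1.** For $F'=F_\circ$, the functionals in $H$ touch no block. By (10), $N=x^J(H)\subseteq J$. Hence $\pi'J\subseteq J$, and $\pi'\lambda_v=\pi\lambda_v$ for every $v\in S$. The blocks and their spaces are unchanged.

**Part 2.** Let $F'=F_W$, and call a block *inner* if $V_b\subseteq W$. The functionals in $H$ vanish on $F\cap J$ and touch only inner blocks. By (10),

$$N\subseteq\bigoplus_{b\text{ inner}}C_b\subseteq W.$$

Thus $\pi'=\pi$ on $J$ and on every $\lambda_v$ outside the inner blocks. So $\pi'$ preserves $J$, and each non-inner block remains a block with the same space.

Every other block of $F'$ consists of nodes from inner blocks. For these nodes, $\pi'\lambda_v=\pi\lambda_v-\pi_N\lambda_v\in W$. Each new block space therefore has dimension at most $\dim W\le r$. Finally, $F\cap J\subseteq F_W\subseteq F$ gives $F_W\cap J=F\cap J$.

**Part 3.** Let $j$ be the least index with $F\subseteq\operatorname{span}(Z_1,\dots,Z_j)$. Let $h^\star(f)$ be the coefficient of $Z_j$ in $f$. This functional is nonzero on $F$ and does not depend on $\theta$.

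The system (1) is triangular with unit diagonal. For $f\in F$, the value $h^\star(f)$ is therefore also the coefficient of $\epsilon_j$ when $f$ is expanded in the noises. So for every $\theta$, the functional $h^\star$ vanishes on each summand of (8) whose index set, $I$ or $b$, omits $j$.

If $j\in I$, then $h^\star$ vanishes on $F_\circ=F$, a contradiction. Hence $j$ lies in a block $b$, and $h^\star$ vanishes on $F\cap J$ and on all other block spaces. Being nonzero, it touches $b$. ∎

### D. Proof of Theorem 4.4

Let $\mathcal F$ be the family obtained from $\mathcal L$ by repeatedly taking successors. Each subspace has finitely many successors, all contained in it, so $\mathcal F$ is finite. It does not depend on the sources, and its members are admissible. For generic sources, Proposition 4.2 therefore holds for all $F\in\mathcal F$ simultaneously. Wherever Proposition 4.3(3) applies, fix its functional $h^\star$.

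**Correctness.** We show that each iteration reduces $\dim F$ and maintains

$$F\in\mathcal F,\qquad J=\widehat J+(F\cap J). \tag{12}$$

By Proposition 4.2(1), step (a) computes $H=\{h:V(h)=\{0\}\}$, the annihilator of $F_\circ$. If $H\neq\{0\}$, the next subspace is $F_\circ\subsetneq F$. By Proposition 4.3(1), $F\cap J=x_1(H)\oplus(F_\circ\cap J)$, so (12) is maintained.

Otherwise $F_\circ=F$. Let $b$ be the block touched by $h^\star$. By (10), $W(h^\star)\subseteq V_b$, so Proposition 4.2(1) gives $W(h^\star)=D(h^\star)=V_b$. By Proposition 4.2(2), $\operatorname{St}(V_b)\subseteq F\cap J$. Hence $h^\star$ is removable.

Now let $h$ be *any* removable direction. Let $W=W(h)$, and let $H$ be the space computed in step (c), which contains $h$. For $g\in H$, Proposition 4.2(1) gives $V(g)=D(g)\subseteq W$. By (10),

$$x^J(g)\in W\cap J\subseteq\operatorname{St}(W).$$

Hence $\|x^J(g)\|^2=g(x^J(g))=0$, and $g$ vanishes on $F\cap J$. Taking $g=h$ shows that $W=V(h)$ is a sum of block spaces.

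Conversely, suppose $g$ vanishes on $F\cap J$ and $V(g)\subseteq W$. Then $W(g)\subseteq W$ by (10), and $g$ vanishes on $\operatorname{St}(W)=W\cap J$. So $H$ is exactly the annihilator of $F_W$. The next subspace is $F_W\subsetneq F$, and Proposition 4.3(2) gives (12).

After at most $n$ iterations, $F=\{0\}$ and $\widehat J=J$.

**Reducing the search to few variables.** For $c\in\mathbb R^K$, let $M(c)=\sum_ec_eP_e$, a symmetric matrix. We claim that for generic sources some $c$ satisfies

$$M(c)h^\star=0,\qquad\dim\ker M(c)\le r. \tag{13}$$

The vectors $x_e(h^\star)$ depend only on the parameters of block $b$. For almost every choice of those parameters, their affine span is $V_b$. Fix such a choice, and pick $c$ with $\sum_ec_e=1$ and $\sum_ec_ex_e(h^\star)=0$. The first condition in (13) then holds for all values of the remaining parameters.

Suppose the remaining parameters are equal across sources. Then (10) gives $M(c)g\equiv P_1g\pmod{V_b}$ for all $g$. Hence $\ker M(c)\subseteq P_1^{-1}V_b$, which has dimension at most $r$. A minor witnessing this rank bound is a nonzero rational function of the remaining parameters, so the bound holds for almost all of them. The set of tuples for which (13) is solvable is semialgebraic, and Fubini's theorem proves the claim. Since $\mathcal F$ is finite, the claim holds at all iterations simultaneously.

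Write the adjugate as

$$\operatorname{adj}(M(c)+t\,\mathrm{Id})=\sum_it^iA_i(c).$$

If $M(c)$ has nullity $\nu\ge1$, diagonalization shows that $A_{\nu-1}(c)$ is a nonzero multiple of the orthogonal projector onto its kernel. Some $\nu$ columns span the range of this matrix. Thus (13) implies

$$h^\star=A_{\nu-1}(c)\,w$$

for some $\nu\le r$ and some $w$ with at most $r$ nonzero entries.

Enumerate $\nu$ and the support of $w$. Each choice gives a vector $h(c,w)$ of polynomials of degree at most $n$ in at most $K+r=4r+1$ variables. These polynomials can be computed by interpolation with $n^{O(r)}$ operations.

**Solving the reduced problem.** Removability of $h$ is a first-order statement about the $K^3$ numbers $\langle x_i(h),x_j(h)\rangle_e$. Indeed, these numbers determine $\dim W(h)$ and whether $h\neq0$. For $a=\sum_iz_ix_i(h)$, they also determine all source variances of $a$ and the value $h(a)=\langle x_1(h),a\rangle_1$.

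By (F2), this statement is equivalent to a quantifier-free formula depending only on $k$. Substituting $h(c,w)$ gives at most $C_1(k)$ polynomials of degree at most $C_1(k)\,n$ in at most $4r+1$ variables. At least one enumerated system is feasible, because $h^\star$ is removable. By (F3), a removable direction is found with $C_2(k)\,n^{O(r)}$ operations.

The set $\operatorname{St}(W)=W\cap J$ is a subspace defined by $K-1$ quadratic equations in at most $r$ variables. A basis is found by at most $r+1$ applications of (F3), each seeking a solution outside the current span. All other steps are linear algebra. Summing over at most $n$ iterations gives the stated bound. ∎

### E. Proof of Theorem 4.5

**Part 1.** Every $a\in J$ is a fixed combination of invariant noises, so its second moment is unchanged in the target.

**Part 2.** The risk of $f^\star$ equals $\|a^\star\|^2$ throughout $\mathcal Q_J$. For the lower bound, let $\gamma(a)$ be the coefficient of $Y$ in $a$. Cauchy–Schwarz gives $\|a^\star\|^{-2}=\sum_i\gamma(\mu_i)^2$. By (6), the Bayes risk of the Gaussian law with parameter $\theta$ is

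$$\operatorname{Var}_\theta(Y\mid X)=\Big(\|a^\star\|^{-2}+\sum_{v\in S}\gamma(\lambda_v)^2\Big)^{-1}.$$

Scaling all $\lambda_v$ toward zero stays in $\Theta$ and sends this risk to $\|a^\star\|^2$. No measurable predictor therefore has a smaller worst-case risk on $\mathcal G$.

A linear predictor whose residual lies outside $J$ has infinite worst-case risk by (7). Among residuals in $J$, the minimizer is unique by strict convexity.

**Part 3.** Under the stated conditions, each $a\in J$ with $\gamma(a)=1$ is the label's noise plus a combination of noises orthogonal to it. The norm is smallest when that combination is zero. ∎

### F. Proof of Theorem 4.6

It suffices to take $d=k$, since independent invariant variables can be appended. Use the complete DAG in the order $Y,Z_1,\dots,Z_k$, with $Y$ invariant and of variance 1. Every node has at most $k$ parents.

In *model 0*, all $Z_j$ are shifted and all their weights vary. Sequential regression identifies its domain parameters diffeomorphically with the set $\mathcal P$ of positive definite covariances having $\operatorname{Var}Y=1$. Here $J=\operatorname{span}(Y)$ and $f^\star=0$. A rule that is correct for generic sources must therefore return 0 outside a null set $\mathcal N\subset\mathcal P^K$.

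For $\phi\in\mathbb R^k\setminus\{0\}$ and $\omega>0$, define *model $(\phi,\omega)$* as follows. The node $Z_1=\phi^\top X$ is invariant, with $Z_1=Y+\epsilon_1$ and independent noise of variance $\omega$. The remaining variables complete a basis and are shifted as before. Here $J=\operatorname{span}(Y,Z_1)$, and

$$f^\star=\phi^\top X/(1+\omega)\neq0.$$

Write $m_e=\operatorname{Cov}_e(X,Y)$ and $\Sigma_e=\operatorname{Cov}_e(X)$. The source tuples of this model are exactly those in $\mathcal P^K$ that satisfy

$$\phi^\top m_e=1,\qquad\phi^\top\Sigma_e\phi=1+\omega\qquad(e=1,\dots,K). \tag{14}$$

These equations are linear and independent in the covariance entries. Their solutions, with $(\phi,\omega)$ included, form a manifold $\mathcal M$ that fibers smoothly over $(\phi,\omega)$.

Take $\phi$ to be the first coordinate vector and $\omega=1$. The gradients of (14) with respect to $(\phi,\omega)$ are

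$$(1,\ p_e,\ 0)\quad\text{and}\quad(4,\ 2q_e,\ -1),$$

where $p_e,q_e\in\mathbb R^{k-1}$ are the covariances of $(X_2,\dots,X_k)$ with $Y$ and with $X_1$. Any values of $p_e,q_e$ are compatible with positive definiteness if the remaining variances are large enough. Set $p_1=q_1=0$ and choose the other $2K-2\le k-1$ vectors to be linearly independent. All $2K$ gradients are then independent.

The projection $\mathcal M\to\mathcal P^K$ is consequently a submersion on a neighborhood of this point. The preimage of $\mathcal N$ is null there, so the rule returns 0 almost everywhere on that neighborhood. By Fubini's theorem, for some $(\phi,\omega)$ it returns 0 on a set of source parameters of positive measure. In that model $f^\star\ne0$, so the rule fails. ∎
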